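\documentclass[prl,onecolumn]{revtex4}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\lead}[1]{\medskip\noindent{\bf #1}}

\begin{document}

\title{Size-Independent Self-Tuning to Dynamical Criticality\\ in Noisy Linear Anti-Hebbian Networks of Bounded Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Magnasco, Piro and Cecchi proposed that a local anti-Hebbian rule brings all modes of a linear neural network to the edge of instability. We prove this, in an averaged sense, for noisy networks of any size on every wiring graph of bounded degree. Let $\alpha$ be the learning rate and $T$ the noise intensity, with $\varepsilon=[(\alpha/T)\ln(e/T)]^{1/3}\le1$, and start from random weights of order one. The distance of the eigenvalues from the imaginary axis, averaged over modes, realizations and a time $t\ge1/\alpha$, is at most $T+C/(\alpha t)+C\varepsilon$, where $C$ does not depend on the number of neurons. The same bound holds for the Lyapunov exponents of the coupled system of neurons and synapses. Over a long but finite horizon, the tuning of the eigenvalues survives heterogeneous parameters, weak adversarial inputs and bounded antisymmetric learning. Scale-free statistics do not follow from it. For every $T>0$ the steady state has independent Gaussian activities, and its avalanches above a high but size-independent threshold have exponential tails.
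\end{abstract}

\maketitle

Placing one mode of a dynamical system on the border of instability takes one adjustment, and placing $N$ modes there takes of order $N$. Neural integrators \cite{Seung} and hair cells \cite{Camalet} appear to make adjustments of the first kind, and feedback laws that tune a single integrator or oscillator have been analyzed rigorously \cite{Moreau}. In large networks, global feedback can pin the edge of the spectrum \cite{Chen,McClain}, homeostasis can bring the largest Lyapunov exponent near zero \cite{Vock}, and gating produces many marginal modes in mean-field theory \cite{Gating}. A different notion of criticality refers to scale-free fluctuations, such as cortical avalanches \cite{Beggs}. Simulations suggest that the dynamical and statistical notions can come apart \cite{Kanders}, and power laws can arise with no critical point behind them \cite{Touboul}.

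Magnasco, Piro and Cecchi \cite{MPC} made a much stronger proposal than the tuning of an edge: synapses that only decorrelate the two neurons they connect should tune the {\em whole} spectrum. Their rule has since been used as a homeostatic mechanism in a model of memory \cite{Susman}. They supported it with a frozen-matrix calculation for global coupling and with simulations, which also showed power-law avalanches on a locally coupled ring. To our knowledge it has not been proved that a locally coupled network reaches the critical state, or that the time it needs stays bounded as the network grows. Convergence theorems for Hebbian/anti-Hebbian learning, such as \cite{Lipshutz}, concern synaptic equations in which the neurons have already relaxed, and relaxation is what fails near criticality.

Here we prove both statements for noisy networks on arbitrary graphs of bounded degree. The proof has two parts. An energy identity makes the {\em sum} of the eigenvalues small on average. A stabilization bound shows that slow local plasticity of any form cannot keep the activity of a noisy network under control while many modes are unstable. With little positive real part available to cancel it, the negative real part must be small as well. We then show that the statistics relax to those of independent neurons, on a second and longer timescale.

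We first fix the model. Write $i\sim j$ when neurons $i$ and $j$ are connected. The relation is symmetric, $i\sim i$ always, and each of the $N$ neurons has at most $D$ neighbours, itself included. Let $P$ set to zero the entries of a matrix with $i\not\sim j$. The activities $x$ and the synaptic matrix $A=P(A)$ obey
\begin{align}
dx&=Ax\,dt+\sqrt{2T}\,dW,\label{x}\\
\dot A&=\alpha\,P(I-xx^\top),\label{A}
\end{align}
where $W$ is a standard Brownian motion and $0<\alpha,T\le1$. The ring of Ref.~\cite{MPC} has $D=7$. Split $A=S+J$ into symmetric and antisymmetric parts. Since $J$ is constant, the state is $(x,S)$. With $\|\cdot\|$ the Frobenius norm, It\^o's formula gives
\begin{equation}\label{H}
H=\frac{|x|^2}{2}+\frac{\|S\|^2}{2\alpha},\qquad dH=(\tr A+NT)\,dt+\sqrt{2T}\,x\cdot dW .
\end{equation}
In particular, solutions exist for all time. The Gaussian law
\begin{equation}\label{pi}
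\pi(dx\,dS)\propto\exp\Big(-\frac{|x|^2}{2}-\frac{\|S+TI\|^2}{2\alpha}\Big)\,dx\,dS
\end{equation}
is stationary. Equations (\ref{H}) and (\ref{pi}) are the known structure of Nos\'e--Hoover and adaptive thermostats \cite{Hoover,Jones,Ding}, with $-S$ as a matrix of friction coefficients. Exponential relaxation has been proved for thermostats with a single friction variable \cite{Herzog,LSS}. Here the number of such variables grows with $N$, and the initial state lies an energy of order $N/\alpha$ above equilibrium.

Fix $K\ge1$. We call the initial data {\em admissible} if $|J_{ij}|\le K$ and $(x(0),S(0))$ is independent of $W$, with a law whose relative entropy with respect to $\pi$ is at most $KN/\alpha$. This includes independent initial activities and symmetric weights with bounded densities and second moments, for a $K$ independent of $N$, $\alpha$ and $T$. The initial matrix may be strongly unstable and far from normal. Unless stated otherwise, $C$ denotes constants that depend {\em only on $D$ and $K$}.

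There are two natural measures of the distance from criticality. One uses the eigenvalues $\lambda_j$ of $A$, through $\Lambda(A)=\sum_j|\Re\lambda_j|$. The other uses the derivative $\Psi(t)$ of $(x(t),S(t))$ with respect to the initial state, at fixed noise. Its singular values $\sigma_k$, in the norm defined by $H$, give the finite-time Lyapunov exponents $\chi_k=t^{-1}\ln\sigma_k$ of the full nonlinear system. Put
\begin{equation}
d_{\rm eig}(t)=\frac1{Nt}\,\E\int_0^t\Lambda(A)\,dt',\qquad
d_{\rm Lyap}(t)=\frac1N\,\E\sum_k|\chi_k(t)|,\qquad
\ell=\ln\frac eT,\qquad \varepsilon=\Big(\frac{\alpha\ell}{T}\Big)^{1/3}.
\end{equation}

\lead{Theorem 1.} {\sl Let the initial data be admissible.

(a) If $\varepsilon\le1$ and $t\ge1/\alpha$, then for both $d=d_{\rm eig}$ and $d=d_{\rm Lyap}$,
\begin{equation}\label{main}
0\;\le\; d(t)-T-\frac{\E[H(0)-H(t)]}{Nt}\;\le\; C\varepsilon .
\end{equation}
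In particular $d(t)\le T+C/(\alpha t)+C\varepsilon$, for every $N$ and every graph of degree at most $D$.

(b) If the graph, $J$ and $K$ are held fixed, then for $d=d_{\rm eig}$ the middle expression in (\ref{main}) tends to zero, uniformly in $t\ge1/\alpha$, whenever $\alpha\ell\to0$.}

\medskip
Suppose that $\alpha\ell\ll T\ll1$ and $\alpha t\gg1$. By (a) and Markov's inequality, all but a small fraction of the modes are then nearly marginal for all but a small fraction of the time, however large the network is. The estimate is two-sided: up to $C\varepsilon$, the distance from criticality equals the noise intensity plus the rate at which energy is lost per neuron. By (b), a network of fixed size is tuned by any weak noise that is not exponentially small in $1/\alpha$. Some noise is needed in general. At $T=0$ an isolated active neuron conserves $H-\ln|x|$, so its orbit is closed and its eigenvalue keeps returning to its initial value.

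To see the mechanism, let $\Lambda_+(A)$ be the sum of the positive real parts, so that
\begin{equation}\label{split}
\Lambda(A)=2\Lambda_+(A)-\tr A .
\end{equation}
Equation (\ref{H}) gives the average of the trace, and everything depends on bounding $\Lambda_+$. The usual averaging argument is not available. The frozen-matrix covariance does not exist when $A$ is unstable. In a large network a burst somewhere may change $A$ quickly, and the spectrum of a large non-normal matrix can be very sensitive to such changes.

We instead regard the recent change of the synapses as a control acting on the network as it was a short time earlier. In control theory, stabilizing a noisy plant is known to require a data rate or signal power proportional to its $\Lambda_+$ \cite{Nair,Braslavsky}. Lemma~2 in the Appendix is a bound of this type whose cost is linear, rather than quadratic, in the root-mean-square control applied to each neuron in each realization. That makes rare bursts cheap enough. Lemma~3 then bounds $\Lambda_+$ for any slow local rule.

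Because this argument uses so little about the rule, the tuning is robust. Consider
\begin{equation}\label{pert}
dx=(Ax+f)\,dt+\sqrt{2T}\,dW,\qquad
\dot A_{ij}=\alpha r_{ij}(c_i\delta_{ij}-x_ix_j)+c_i\dot\Theta_{ij}\quad(i\sim j).
\end{equation}
The set points $c_i$ and rates $r_{ij}$ may vary across the network. One-way connections are obtained by taking $r_{ji}=A_{ji}=\Theta_{ji}=0$. The term $f$ stands for inputs or a weak Lipschitz nonlinearity. The antisymmetric matrix $\Theta$ stands for a saturating form of the timing-dependent learning proposed in Ref.~\cite{MPC}. Both may depend on the past in any way.

\lead{Theorem 2.} {\sl Suppose that $r_{ij}\ge0$ and that all $c_i$ and $r_{ij}+r_{ji}$ lie in $[1/K,K]$. Let $f$ and $\Theta=-\Theta^\top$ be non-anticipating, with $|f|^2\le\delta^2(N+|x|^2)$, $|\Theta_{ij}|\le K$ and $|\dot\Theta_{ij}|\le K\alpha$. Put $\kappa=T+\varepsilon+\delta/\sqrt T$. Every solution of (\ref{pert}) with $\|A(0)\|^2+\alpha|x(0)|^2\le KN$ satisfies
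\begin{equation}
d_{\rm eig}(t)\le\frac{C}{\alpha t}\qquad\text{for }1\le\alpha t\le 1/\kappa .
\end{equation}}

We turn to longer times and to the statistics, for the unperturbed equations. Let $\gamma$ be the law of $N$ independent standard Gaussians. Let $\rho_t$ be the law of $(x,S)$ at a time drawn uniformly from $[0,t]$, and $\rho_t^S$ its synaptic marginal. We write $\Ent(\cdot|\cdot)$ for relative entropy.

\lead{Theorem 3.} {\sl For all $\alpha,T\in(0,1]$, $\pi$ is the only stationary law of (\ref{x})--(\ref{A}) with the given $J$. For admissible data and $t\ge1/\alpha$,
\begin{equation}\label{late}
\frac1N\Ent(\rho_t\,|\,\gamma\otimes\rho_t^S)\le\frac{2K}{\alpha Tt},\qquad
\frac1N\,\E_{\rho_t}\sum_{i,j}|S_{ij}+T\delta_{ij}|\le C\Big(\sqrt\alpha+\frac1{\sqrt{\alpha Tt}}\Big).
\end{equation}
The timescale $1/(\alpha T)$ in the second bound cannot be shortened in general. There are $c>0$ and admissible data for two coupled neurons such that, if $\varepsilon\le T\le c$, then with probability at least $1/2$ the average of $\|S\|$ over $[0,c/(\alpha T)]$ is at least $1/5$.}

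\medskip
Since $\sum_j|\Re\lambda_j+T|\le\sum_{i,j}|S_{ij}+T\delta_{ij}|$, the second bound gives size-independent tuning for arbitrarily weak noise, at the price of a longer wait. It also confirms the fixed point $J-TI$ found in Ref.~\cite{MPC}, up to fluctuations of order $\sqrt\alpha$. Criticality, however, can arrive long before that fixed point does. In the two-neuron example, and in any number of disjoint copies of it, Theorem~1 places the eigenvalues near the axis while the symmetric part of $A$ is still of order one.

Under $\pi$ the activities at a given time are independent standard Gaussians, whatever $J$ and the graph may be. The number of neurons above a threshold is therefore exactly binomial. The first bound in (\ref{late}) limits how long an extensive departure from these statistics can last.

Avalanches involve many times at once and need a separate argument. Divide time into bins of width $\Delta\le1/T$. Call the cell $(i,n)$ {\em active} if the mean of $x_i^2$ over bin $n$ exceeds $h$. Cells $(i,n)$ and $(j,n')$ are adjacent if $i\sim j$ and $|n-n'|\le1$. An {\em avalanche} is a connected component of active cells. Let $R=\lceil1/(T\Delta)\rceil$, and let $V$ be the largest number of cells within $R$ steps of one cell.

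\lead{Theorem 4.} {\sl In the steady state, for any $J$ and any $\alpha,T\in(0,1]$, let $h\ge100(1+\ln V)$. For every cell and every integer $s\ge R$,
\begin{equation}
\Prob(\text{the cell lies in an avalanche of at least $s$ cells})\le e^{-T\Delta hs/32}.
\end{equation}}

Here $V\le(2R+1)D^R$, so neither the threshold nor the cutoff depends on $N$. On the ring of Ref.~\cite{MPC}, $V\le(6R+1)(2R+1)$, and a threshold of order $\ln(2/T\Delta)$ suffices. The theorem does not contradict the simulations reported there. It says nothing about $T=0$, about transients, about sizes below the cutoff, or about lower thresholds, at which active cells may percolate.

In summary, local anti-Hebbian plasticity with weak noise makes almost all modes of a bounded-degree linear network nearly marginal, in a time that does not grow with its size. The steady state of the same network has independent Gaussian activities and, at high thresholds, exponentially bounded avalanches. In this sense dynamical criticality does not imply statistical criticality. Our tuning bounds are averages and do not control each mode at each instant. We do not know the optimal exponent in $\varepsilon$, or whether Theorem~1(b) holds uniformly in $N$. Strongly nonlinear neurons, including those with a cubic term, are not covered.

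\appendix
\section*{Appendix (Supplementary Materials)}

Sums over $i\sim j$ run over ordered pairs, and $\|\cdot\|_1$ is the trace norm. For a real square matrix $M$ let
$$p(M)=\max_\Pi\tr(\Pi M),\qquad {\cal N}(M)=\sum_k\max(\ln\sigma_k(M),0),$$
where $\Pi$ ranges over all orthogonal projections. Projecting on the unstable invariant subspace gives the first of the inequalities
\begin{equation}\label{p}
\Lambda_+(M)\le p(M),\qquad p(M+M')\le p(M)+\|M'\|_1 ,
\end{equation}
and the second is immediate. Hence $\Lambda(M)\le p(M)+p(-M)=\|\frac12(M+M^\top)\|_1$, as used after Theorem~3. Next, $e^{{\cal N}(M)}$ is the largest factor by which $M$ expands volumes of any dimension. Under $\dot\Phi=M(t)\Phi$ with $\Phi(0)=I$, the log-volume of a parallelepiped changes at rate $\tr(\Pi M)$, where $\Pi$ projects on its span. Therefore
\begin{equation}\label{vol}
{\cal N}(MM')\le{\cal N}(M)+{\cal N}(M'),\qquad {\cal N}(\Phi(t))\le\int_0^tp(M)\,dt' .
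\end{equation}

\lead{Lemma 1.} {\sl The law $\pi$ is stationary. Let $\phi(t,x,S)$ be bounded below, piecewise constant in $t$ and continuous in $(x,S)$, with $\int e^{\phi}\gamma(dx)\le1$ for all $t$ and $S$. Then
$$\E_\pi\exp\Big(\frac T2\int_0^t\phi(t',x(t'),S(t'))\,dt'\Big)\le1 .$$}

{\em Proof.} Bounds of this kind for non-reversible processes go back to \cite{Wu}; we give a direct argument. By monotone convergence we may take $\phi$ bounded. Split the dynamics into the Ornstein--Uhlenbeck process $dx=-Tx\,dt+\sqrt{2T}dW$, with $S$ frozen, and the flow $\dot x=(A+TI)x$, $\dot S=\alpha P(I-xx^\top)$.

Write $\pi\propto e^{-\hat H}$. Along the flow, $d\hat H/dt=\tr(S+TI)$, which is also the divergence of the vector field. So the flow is complete, preserves $\pi$, and acts isometrically on $L^2(\pi)$. The Ornstein--Uhlenbeck process also preserves $\pi$. For $\int g^2d\gamma=1$, the entropy inequality and the Gaussian logarithmic Sobolev inequality \cite{Gross} give
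$$\int\phi g^2d\gamma\le\int g^2\ln g^2\,d\gamma\le2\int|\nabla g|^2d\gamma .$$
Thus $T(\nabla^2-x\cdot\nabla)+T\phi/2$ is nonpositive, and its Feynman--Kac semigroup is a contraction on $L^2(\pi)$.

Now run the Ornstein--Uhlenbeck process for a short step, apply the flow map for the same step, and repeat. The resulting process preserves $\pi$. It satisfies the claimed bound, because the expectation is a matrix element of a product of contractions. The noise is additive and the drift is locally Lipschitz, so by Gronwall's inequality its paths converge locally uniformly to those of (\ref{x})--(\ref{A}) as the step tends to zero. Both claims pass to the limit. $\square$

\medskip
Two path laws with the same dynamics have the same relative entropy as their initial laws. So, as in the entropy method of \cite{GPV}, admissible data satisfy
\begin{equation}\label{ent}
\E F\le KN/\alpha+\ln\E_\pi e^F
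\end{equation}
for every path functional $F$ that is bounded below. Take $F=\hat H(t)/2$. The state space has dimension at most $(D+1)N$, so $\ln\E_\pi e^F\le CN$. This gives the first two of the bounds
\begin{equation}\label{mom}
\E H(t)\le CN/\alpha,\qquad \E\|A(t)\|^2\le CN,\qquad \frac1t\,\E\int_0^t|x|^2dt'\le CN\quad(t\ge1/\alpha).
\end{equation}
These two hold for all $t\ge0$. The third follows from $\alpha\int_0^t|x|^2dt'=N\alpha t-\tr[A(t)-A(0)]$.

\lead{Lemma 2.} {\sl Let $B=P(B)$ be a fixed matrix. Put $a_i=1+\max_j|B_{ji}|$, $\eta_i=T/(4Da_i)$ and $E={\rm diag}(\eta_i)$. Suppose that $dx=(Bx+u)dt+\sqrt{2T}dW$ on $[0,L]$, where $x(0)$ is fixed and $u$ is non-anticipating with square-integrable paths. Define
$$m_i=\frac1L\int_0^Lx_i^2\,dt,\qquad U_i=\Big(\frac1{L\eta_i}\int_0^Lu_i^2\,dt\Big)^{1/2}.$$
There is a random symmetric matrix $Q\ge E$, with $Q_{ii}\le2(\eta_i+m_i)$, such that
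\begin{equation}\label{key}
\E\,p(Q^{-1/2}BQ^{1/2})\le8\sum_i\E\Big[\frac{1+\ln(1+m_i/\eta_i)}{L}+U_i\Big].
\end{equation}}

{\em Proof.} Partition the sample space according to the values of the $2N$ integers
$$k_i=\lfloor\log_2(1+m_i/\eta_i)\rfloor,\qquad k_i'=\lfloor LU_i\rfloor .$$
The matrix $Q$ will be constant on each part. Fix a part $\cal E$ of positive probability, and let $\langle\cdot\rangle$ denote expectation conditional on it. At every point of $\cal E$,
\begin{equation}\label{atom}
\eta_i+\langle m_i\rangle\le2(\eta_i+m_i),\qquad\langle U_i^2\rangle^{1/2}\le U_i+1/L .
\end{equation}

Let $X_s=\langle\int_0^sxx^\top dt\rangle$ and $Q_s=X_s+LE$. For almost every $s$ we have $\frac d{ds}\ln\det Q_s=\langle x(s)^\top Q_s^{-1}x(s)\rangle$. Average this over $[L/2,L]$, using $Q_{L/2}\ge LE$ and Hadamard's inequality for $\det Q_L$. We find an $s\in[L/2,L]$ with
\begin{equation}\label{end}
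\tfrac12\langle x(s)^\top Q_s^{-1}x(s)\rangle\le\frac1L\sum_i\ln(1+\langle m_i\rangle/\eta_i).
\end{equation}
Set $Q=Q_s/L$ on $\cal E$. Then $Q\ge E$, and $Q_{ii}\le2(\eta_i+m_i)$ by (\ref{atom}).

Let $\Pi$ attain the maximum defining $p(Q^{-1/2}BQ^{1/2})$, and put $Y=Q_s^{-1/2}\Pi Q_s^{-1/2}$. Then
\begin{equation}\label{Y}
p(Q^{-1/2}BQ^{1/2})=\tr(YBX_s)+L\tr(YBE),\qquad 0\le YX_sY\le Y\le Q_s^{-1}\le(LE)^{-1},
\end{equation}
where we used $YQ_sY=Y$. It\^o's formula for $\frac12x^\top Yx$, with the nonnegative initial value dropped, gives
\begin{equation}\label{ito}
\tr(YBX_s)\le\tfrac12\langle x(s)^\top Yx(s)\rangle-Ts\tr Y-\Big\langle\int_0^su\cdot Yx\,dt\Big\rangle-\sqrt{2T}\Big\langle\int_0^sYx\cdot dW\Big\rangle .
\end{equation}
The stochastic integral is integrable on $\cal E$ because all other terms of It\^o's formula are. The first term on the right is bounded by (\ref{end}). Three terms remain.

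{\em The control.} By (\ref{Y}), $(YX_sY)_{ii}\le1/(L\eta_i)$. The Cauchy--Schwarz inequality, applied to each $i$ separately, gives
$$\Big|\Big\langle\int_0^su\cdot Yx\,dt\Big\rangle\Big|\le\sum_i\langle U_i^2\rangle^{1/2}.$$

{\em The noise.} Conditioning on $\cal E$ biases $W$, so this term need not vanish. However, $Y$ and $s$ are deterministic once $\cal E$ is fixed. For $\theta>0$ the variable
$$Z=\exp\Big(-\theta\sqrt{2T}\int_0^sYx\cdot dW-\theta^2T\int_0^s|Yx|^2dt\Big)$$
therefore has unconditional mean at most one. By Jensen's inequality, $\langle\ln Z\rangle\le\ln\langle Z\rangle\le\ln(1/\Prob({\cal E}))$. Take $\theta=L/4$ and note that $\langle\int_0^s|Yx|^2dt\rangle=\tr(YX_sY)\le\tr Y$. This gives
$$-\sqrt{2T}\Big\langle\int_0^sYx\cdot dW\Big\rangle\le\frac4L\ln\frac1{\Prob({\cal E})}+\frac{LT}4\tr Y .$$

{\em The regularization.} The entries of $BE$ are at most $T/(4D)$ in modulus, with at most $D$ nonzero ones in any row or column. Its operator norm is thus at most $T/4$, and $L\tr(YBE)\le\frac14LT\tr Y$.

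Since $s\ge L/2$, the term $-Ts\tr Y$ in (\ref{ito}) absorbs both multiples of $\tr Y$. Hence, on $\cal E$,
$$p(Q^{-1/2}BQ^{1/2})\le\frac1L\sum_i\ln\Big(1+\frac{\langle m_i\rangle}{\eta_i}\Big)+\sum_i\langle U_i^2\rangle^{1/2}+\frac4L\ln\frac1{\Prob({\cal E})}.$$
Insert (\ref{atom}) and average over the parts. Gibbs' inequality, with reference probabilities $\prod_i2^{-k_i-k_i'-2}$, bounds the entropy of the partition:
$$\sum_{\cal E}\Prob({\cal E})\ln\frac1{\Prob({\cal E})}\le\ln2\sum_i\E(2+k_i+k_i').$$
This yields (\ref{key}). $\square$

\medskip
An {\em epoch} is an interval $[t_0,t_1]$ with $1\le\alpha(t_1-t_0)\le2$. For $t\ge1/\alpha$, the interval $[0,t]$ splits into at most $\alpha t$ epochs. For a given epoch put $v_i=\alpha\int_{t_0}^{t_1}(1+x_i^2)dt$, so that $v_i\ge1$.

\lead{Lemma 3.} {\sl Let $\varepsilon\le1$ and $dx=(Ax+f)dt+\sqrt{2T}dW$. Suppose that $A=P(A)$ and $f$ are non-anticipating, that $A$ is absolutely continuous, and that
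$$|\dot A_{ij}|\le K\alpha(1+x_i^2+x_j^2),\qquad|f|^2\le\delta^2(N+|x|^2).$$
Then on every epoch
\begin{equation}\label{unst}
\alpha\,\E\int_{t_0}^{t_1}\Lambda_+(A)\,dt\le C\Big(\varepsilon+\frac{\delta}{\sqrt T}\Big)\,\E\Big[\|A(t_0)\|^2+\sum_iv_i^2\Big].
\end{equation}
For (\ref{x})--(\ref{A}), the same bound with $\delta=0$ holds for $\alpha\,\E\,{\cal N}(\Psi(t_1)\Psi(t_0)^{-1})$.}

\medskip
{\em Proof.} Since $\alpha\ell/\varepsilon=T\varepsilon^2\le1$, we can cut the epoch into windows of equal length $L\in[\ell/(2\varepsilon),\ell/\varepsilon]$. Then
\begin{equation}\label{L}
\ell/L\le2\varepsilon,\qquad\sqrt{\alpha L/T}\le\varepsilon,\qquad\sqrt{\alpha/T}\le\varepsilon .
\end{equation}
In each window, condition on the past and apply Lemma~2, with $B$ the value of $A$ at the start of the window and $u=(A-B)x+f$. Let $\mu_i=1+\sum_{j\sim i}m_j$, and let $F_i$ be the root mean square of $f_i$ over the window. Throughout the window $|A_{ij}-B_{ij}|\le C\alpha L\mu_i$, so
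$$U_i\le\eta_i^{-1/2}\big(C\alpha L\mu_i^{3/2}+F_i\big).$$
For coordinate vectors $e_i,e_j$ with $i\sim j$,
$$\|Q^{-1/2}e_ie_j^\top Q^{1/2}\|_1=[(Q^{-1})_{ii}Q_{jj}]^{1/2}\le(2\mu_i/\eta_i)^{1/2}.$$
By (\ref{p}), at every time in the window,
\begin{equation}\label{win}
\Lambda_+(A)\le p(Q^{-1/2}AQ^{1/2})\le p(Q^{-1/2}BQ^{1/2})+C\alpha L\sum_i\eta_i^{-1/2}\mu_i^{3/2}.
\end{equation}
Also $1+\ln(1+m_i/\eta_i)\le C(\ell+a_i+\mu_i)$. By (\ref{key}), the integral of the right side of (\ref{win}) over the window has expectation at most $CL\,\E\sum_iG_i$, where
$$G_i=\frac{\ell+a_i+\mu_i}{L}+\sqrt{\frac{a_i}T}\,\Big(\alpha L\mu_i^{3/2}+\sqrt\alpha\,\mu_i+F_i\Big).$$

For (\ref{x})--(\ref{A}), the same quantity bounds $\E\,\cal N$ of the tangent map across the window. To see this, let $w$ be the variation of $x$ and $\sqrt\alpha\,\Xi$ that of $S$. The norm defined by $H$ is Euclidean in $(w,\Xi)$, and
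\begin{equation}\label{tan}
\dot w=Aw+\sqrt\alpha\,\Xi x,\qquad\dot\Xi=-\sqrt\alpha\,P(wx^\top+xw^\top).
\end{equation}
Replace $w$ by $Q^{-1/2}w$. This is a pathwise change of variables, so it does not matter that $Q$ depends on the whole window. The diagonal blocks of (\ref{tan}) become $Q^{-1/2}AQ^{1/2}$ and $0$. Each off-diagonal block is a sum of rank-one maps indexed by the pairs $i\sim j$. Their total trace norm is at most
$$\sqrt\alpha\sum_{i\sim j}|x_j|\big(\eta_i^{-1/2}+2Q_{ii}^{1/2}\big),$$
whose mean over the window is at most $C\sqrt\alpha\sum_i\eta_i^{-1/2}\mu_i$. Changing variables and changing back adds to $\cal N$ at most
$${\cal N}(Q^{1/2})+{\cal N}(Q^{-1/2})\le\tr Q-\tfrac12\ln\det E\le C\sum_i(\ell+a_i+\mu_i).$$
The claim now follows from (\ref{p}), (\ref{vol}) and (\ref{win}).

It remains to sum over windows; for $\cal N$ this uses (\ref{vol}). Put $b_i=1+\sum_{j\sim i}(|A_{ji}(t_0)|+v_j)$. In every window $a_i\le Cb_i$. Summing over the windows of the epoch,
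$$\sum\alpha L\mu_i\le b_i,\qquad\sum(\alpha L\mu_i)^{3/2}\le b_i^{3/2},\qquad\sum\alpha LF_i\le\Big(2\alpha\int_{t_0}^{t_1}f_i^2dt\Big)^{1/2}.$$
Moreover $\alpha\int_{t_0}^{t_1}|f|^2dt\le\delta^2\sum_ib_i$. With the Cauchy--Schwarz inequality for the last term, we obtain
$$\sum_{\rm windows}\alpha L\sum_iG_i\le C\Big(\frac\ell L+\sqrt{\frac{\alpha L}T}+\sqrt{\frac\alpha T}+\frac\delta{\sqrt T}\Big)\sum_ib_i^2 .$$
Finally use (\ref{L}) and $\sum_ib_i^2\le C(\|A(t_0)\|^2+\sum_iv_i^2)$. $\square$

\lead{Proof of Theorem 1(a).} The diagonal of (\ref{A}) gives $v_i\le4+|A_{ii}(t_1)-A_{ii}(t_0)|$. By (\ref{mom}), the right side of (\ref{unst}) is at most $C\varepsilon N$ on every epoch. Summing over epochs,
\begin{equation}\label{plus}
\E\int_0^t\Lambda_+(A)\,dt'\le C\varepsilon Nt,\qquad\E\,{\cal N}(\Psi(t))\le C\varepsilon Nt .
\end{equation}
The generator in (\ref{tan}) has trace $\tr A$, so $t\sum_k|\chi_k|=2{\cal N}(\Psi(t))-\int_0^t\tr A\,dt'$. This is the analogue of (\ref{split}). By (\ref{H}),
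$$-\E\int_0^t\tr A\,dt'=NTt+\E[H(0)-H(t)].$$
Hence the middle expression in (\ref{main}) is $2/(Nt)$ times the corresponding left side of (\ref{plus}). The final assertion follows from (\ref{mom}). $\square$

\lead{Proof of Theorem 1(b).} In this proof constants may depend on the fixed network. Put $y=\sqrt\alpha\,x$ and $\nu=\sqrt{2\alpha T}$, so that
$$dy=Ay\,dt+\nu\,dW,\qquad\dot S=\alpha I-P(yy^\top).$$
The derivative of this drift does not depend on $\alpha$. At $(0,S_*)$ it equals $M_*=A_*\oplus0$, where $A_*=S_*+J$.

Suppose that $\Lambda_+(A_*)>0$. We claim that there are a ball $\cal U$ about $(0,S_*)$ and constants $c,C>0$ such that, from any starting point and for $L\ge1$,
\begin{equation}\label{stay}
\Prob\big((y,S)\text{ stays in ${\cal U}$ during }[0,L]\big)\le Ce^{-cL}/\nu .
\end{equation}
Choose $c>0$ below every positive real part of an eigenvalue of $A_*$. Solve Lyapunov's equation on the stable and unstable subspaces of $M_*-cI$. This gives a quadratic form $q$, positive definite on the unstable subspace, with $\dot q\ge2cq+|\zeta|^2$ along $\dot\zeta=M_*\zeta$. Let $e$ be a unit vector in the unstable subspace of $A_*$. Write $W(t)=W'(t)+g\min(t,1)e$, where $g=e\cdot W(1)$ is a standard Gaussian independent of $W'$.

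Suppose that two values $g,g'$, with the same $W'$, both keep the path in $\cal U$. The difference $\zeta$ of the two paths satisfies $\zeta(0)=0$ and
$$\dot\zeta=M(t)\zeta+\nu(g-g')\,{\bf 1}_{t\le1}\,(e,0),$$
where $M(t)$ is uniformly close to $M_*$ if $\cal U$ is small. The vector $\int_0^1\exp(A_*t)\,e\,dt$ is nonzero and lies in the unstable subspace. For small $\cal U$ it follows that $q(\zeta(1))\ge c'\nu^2(g-g')^2$ with $c'>0$, and that $\dot q\ge2cq$ for $t\ge1$. Since $\zeta(L)$ is bounded, $|g-g'|\le Ce^{-cL}/\nu$. The density of $g$ is bounded, so (\ref{stay}) follows.

Now let $\alpha\ell\to0$, with any $t\ge1/\alpha$, and take $L=[\ln(1/\nu)/\alpha]^{1/2}$. Then $\alpha L\to0$, and $e^{-cL}/\nu\to0$ for every $c>0$. Draw $s$ uniformly from $[0,t]$. By (\ref{mom}), $A(s)$ is bounded in mean square, $\E|y(s)|^2\le C\alpha$ and $\E\int_s^{s+L}|y|^2dt'\le C\alpha L$. So $A-A(s)\to0$ in probability, uniformly on $[s,s+L]$. It\^o's formula for $|y|^2$, with $\nu^2L\to0$, shows the same for $y$.

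Given $r>0$, cover the compact set $\{(0,S):\|A\|\le r,\ \Lambda_+(A)\ge1/r\}$ by finitely many of the balls $\cal U$, each shrunk to half its radius. If $(0,S(s))$ lies in this set then, outside an event of vanishing probability, the path stays in one of the full balls for time $L$. By (\ref{stay}) this too has vanishing probability. So $\Lambda_+(A(s))\to0$ in probability, and hence in mean by (\ref{mom}). The middle expression in (\ref{main}) is $2\E\Lambda_+(A(s))/N$. $\square$

\lead{Proof of Theorem 2.} We may assume $\kappa\le1$. Put $\Sigma_{ij}=A_{ij}/c_i+A_{ji}/c_j$ and $\beta_{ij}=r_{ij}/c_i+r_{ji}/c_j$. Then $\dot\Sigma_{ij}=\alpha\beta_{ij}(c_i\delta_{ij}-x_ix_j)$, and (\ref{H}) is replaced by
\begin{equation}\label{H2}
H'=\sum_i\frac{x_i^2}{2c_i}+\sum_{i\sim j}\frac{\Sigma_{ij}^2}{4\alpha\beta_{ij}},\qquad
dH'=\Big(\tr A+\sum_i\frac{T+x_if_i}{c_i}\Big)dt+\sqrt{2T}\sum_i\frac{x_i}{c_i}\,dW_i .
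\end{equation}
The combination $r_{ji}A_{ij}-r_{ij}A_{ji}$ changes only through $\Theta$, hence by at most $C$. For $i\ne j$, it and $\Sigma_{ij}$ determine $A_{ij}$ and $A_{ji}$ through a linear system whose determinant has modulus $\beta_{ij}\ge K^{-2}$. Therefore $\|A\|^2\le C(N+\alpha H')$.

Let $z(t)=1+\alpha\E H'(t)/N$. Then $z(0)\le C$, and $z$ is locally bounded by a stopping argument and Gronwall's inequality. Let $z_*$ be its supremum over an epoch. The equation for $A_{ii}$ gives $v_i\le C(1+|A_{ii}(t_1)-A_{ii}(t_0)|)$. Thus
$$\E\sum_iv_i^2\le CNz_*,\qquad\alpha\,\E\int_{t_0}^{t_1}|x||f|\,dt\le\delta\,\E\sum_iv_i\le C\delta N\sqrt{z_*}.$$
Since $\E|\tr A|\le CN\sqrt{z_*}$, Eq.~(\ref{H2}) yields $z_*\le z(t_0)+C\sqrt{z_*}$, and so $z_*\le Cz(t_0)$. Now insert (\ref{split}) in (\ref{H2}) and apply Lemma~3, with $K$ enlarged:
$$z(t_1)+\frac\alpha N\,\E\int_{t_0}^{t_1}\Lambda(A)\,dt\le(1+C\kappa)\,z(t_0).$$
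There are at most $1/\kappa$ epochs in $[0,t]$, so $z\le C$ throughout. Summing the last inequality over them gives $\alpha\,\E\int_0^t\Lambda(A)\,dt'\le CN$. $\square$

\lead{Proof of Theorem 3.} {\em Uniqueness.} The noise fields are the $\partial/\partial x_i$. The double bracket of $\partial/\partial x_i$ and $\partial/\partial x_j$ with the drift is the constant field $-\alpha P(e_ie_j^\top+e_je_i^\top)$, and these fields span the synaptic directions. By H\"ormander's theorem \cite{Hormander}, the transition laws have densities and map bounded measurable functions to continuous ones. The indicator of an invariant set thus agrees almost everywhere with a continuous function, which must be constant because the state space is connected. So $\pi$ is ergodic. Any stationary law is absolutely continuous with respect to $\pi$, and therefore equals it.

{\em Entropy.} For a bounded continuous $\psi(x,S)$, apply Lemma~1 and (\ref{ent}) with $\phi=\psi-\ln\int e^\psi\gamma(dx)$. With Jensen's inequality this gives
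$$\int\psi\,d\rho_t-\ln\int e^\psi\,d(\gamma\otimes\rho_t^S)\le\int\phi\,d\rho_t\le\frac{2KN}{\alpha Tt}.$$
The supremum of the left side over $\psi$ is the relative entropy in (\ref{late}).

{\em Synapses.} Talagrand's inequality \cite{Talagrand} says that the squared quadratic Wasserstein distance from a law to $\gamma$ is at most twice its relative entropy. Apply it conditionally on $S$. We can then couple $(x,S)\sim\rho_t$ with a vector $\xi\sim\gamma$, independent of $S$, so that
\begin{equation}\label{couple}
\E|x-\xi|^2\le\frac{4KN}{\alpha Tt}.
\end{equation}
Put $\hat S=S+TI$, $g_{ij}(x)=\sin x_i\sin x_j$ and $\omega(s)=s/\sqrt{s^2+\alpha}$. Then $|\omega|\le1$, $|\omega'|\le\alpha^{-1/2}$ and $s\omega(s)\ge|s|-\sqrt\alpha$. Let ${\cal L}=(Ax)\cdot\nabla+T\nabla^2$ act on $x$. Apply It\^o's formula on $[0,t]$ to $\sum_{i\sim j}\omega(\hat S_{ij})g_{ij}(x)$, which is bounded by $DN$. By (\ref{A}) and (\ref{mom}),
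\begin{equation}\label{test}
\Big|\E_{\rho_t}\sum_{i\sim j}\omega(\hat S_{ij})\,{\cal L}g_{ij}(x)\Big|\le\frac{2DN}t+\sqrt\alpha\,\E_{\rho_t}\sum_{i\sim j}(1+|x_ix_j|)\le CN\sqrt\alpha .
\end{equation}
The derivatives of $g_{ij}$ up to third order are bounded, and $\sum_k|(A(x-\xi))_k|\le\sqrt D\,\|A\|\,|x-\xi|$. Hence
$$\sum_{i\sim j}|{\cal L}g_{ij}(x)-{\cal L}g_{ij}(\xi)|\le C\big(\sqrt N+\|A\|+|A\xi|\big)\,|x-\xi| .$$
Since $\E|A\xi|^2=\E\|A\|^2\le CN$, Eq.~(\ref{couple}) shows that replacing $x$ by $\xi$ on the left of (\ref{test}) costs at most $CN/\sqrt{\alpha Tt}$. Gaussian integration by parts gives
$$\int{\cal L}g_{ij}\,d\gamma=\sum_{k,l}\hat S_{kl}\int\partial_k\partial_lg_{ij}\,d\gamma=\begin{cases}2e^{-1}\hat S_{ij},&i\ne j,\\ 2e^{-2}\hat S_{ii},&i=j.\end{cases}$$
The inequality $s\omega(s)\ge|s|-\sqrt\alpha$ now gives the second bound in (\ref{late}).

{\em The example.} Take two connected neurons with $J_{12}=1$. Draw the initial state uniformly from a small fixed ball about $x=0$, $S={\rm diag}(\frac12,-\frac12)$. These data are admissible with an absolute $K$. Define
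$$M=AA^\top+\alpha xx^\top,\qquad\Gamma(M)=\tr M-2\sqrt{\det M}.$$
If the ball is small enough, then $2\alpha H\le0.6$ and $\Gamma\ge0.9$ initially. From (\ref{x})--(\ref{A}),
$$dM=2\alpha(S+TI)\,dt+\alpha\sqrt{2T}\,(x\,dW^\top+dW\,x^\top).$$
Stop the process when $2\alpha H=\|S\|^2+\alpha|x|^2$ reaches $1$, or at $t_*=c/(\alpha T)$ if that comes first. Until then $\det A=1+\det S\ge1/2$. So the segment from $AA^\top$ to $M$ stays in a fixed compact set of positive definite matrices, where $\Gamma$ is smooth.

The derivative of $\Gamma$ at $AA^\top$ in the direction $S$ is $\tr A-\det A\,\tr A^{-1}$, which vanishes for $2\times2$ matrices. The drift of $\Gamma(M)$ is therefore $O(\alpha T+\alpha^2|x|^2)$. Its martingale part, like that of $\alpha H$, has quadratic variation $O(\alpha^2T|x|^2)\,dt$. Up to the stopping time, the trace of (\ref{A}) gives $\alpha\int|x|^2dt\le2c/T+3\le5c/T$. Since $\alpha\le T$, the largest change in $\Gamma$ has expectation $O(\sqrt c)$. By (\ref{H}), (\ref{plus}), $\tr A\le\Lambda_+(A)$ and $\varepsilon\le T$, the largest increase of $\alpha H$ also has expectation $O(\sqrt c)$.

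Choose $c$ small. With probability at least $1/2$, the process runs until $t_*$, with $\|S\|\le1$ and $\Gamma\ge1/2$ throughout. On this event
$$\tfrac12\le\Gamma\le\tr M-2\det A\le2\|S\|^2+\alpha|x|^2\le2\|S\|+\alpha|x|^2 ,$$
and the time average of $\alpha|x|^2$ is at most $5\alpha\le5c$. For $c\le1/50$, the time average of $\|S\|$ is at least $1/5$. $\square$

\lead{Proof of Theorem 4.} Put $\theta=T\Delta\le1$. If the event occurs, the given cell lies in a connected set of exactly $s$ active cells. A walk of fewer than $2s$ steps from that cell visits the whole set. Record its position every $R$ steps, repeating the last position if necessary. This gives $k=\lceil2s/R\rceil\le3\theta s$ cells, each within $R$ steps of the previous one. There are at most $V^k$ such sequences. The union $\cal U$ of the balls of radius $R$ about the recorded cells contains the $s$ active cells, and $|{\cal U}|\le kV$.

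Fix one such sequence. Let $\psi(y)=\frac14\max(y^2-h/2,0)$. The mean of $e^\psi$ under a standard Gaussian is at most $1+\sqrt2\,e^{-h/8}$. So Lemma~1 applies, after a shift of time, to
$$\phi(t,x)=\sum_{i:\,(i,n)\in{\cal U}}\big[\psi(x_i)-\sqrt2\,e^{-h/8}\big]\qquad\text{for $t$ in bin $n$}.$$
Each active cell has $\int\psi(x_i)\,dt\ge\Delta h/8$ over its bin, and $Ve^{-h/8}\le1$. If $\cal U$ contains $s$ active cells, it follows that
$$\frac T2\int\phi\,dt\ge\frac{\theta hs}{16}-k .$$
Markov's inequality and a sum over the sequences bound the probability in the theorem by
$$\exp\Big(k(1+\ln V)-\frac{\theta hs}{16}\Big)\le\exp\Big(\theta hs\Big[\frac3{100}-\frac1{16}\Big]\Big)\le e^{-\theta hs/32}.\qquad\square$$

\begin{thebibliography}{99}
\bibitem{Seung} H. S. Seung, Proc. Natl. Acad. Sci. USA {\bf 93}, 13339 (1996).
\bibitem{Camalet} S. Camalet, T. Duke, F. J\"ulicher and J. Prost, Proc. Natl. Acad. Sci. USA {\bf 97}, 3183 (2000).
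\bibitem{Moreau} L. Moreau and E. Sontag, Phys. Rev. E {\bf 68}, 020901(R) (2003); L. Moreau, E. Sontag and M. Arcak, arXiv:math/0208167.
\bibitem{Chen} X. Chen and W. Bialek, Phys. Rev. E {\bf 110}, 034407 (2024).
\bibitem{McClain} K. McClain, S. Rawat, M. Morrell, S. Martiniani, D. J. Heeger and F. Morone, arXiv:2608.21586.
\bibitem{Vock} S. Vock and C. Meisel, arXiv:2608.28431.
\bibitem{Gating} K. Krishnamurthy, T. Can and D. J. Schwab, Phys. Rev. X {\bf 12}, 011011 (2022).
\bibitem{Beggs} J. M. Beggs and D. Plenz, J. Neurosci. {\bf 23}, 11167 (2003).
\bibitem{Kanders} K. Kanders, T. Lorimer and R. Stoop, Chaos {\bf 27}, 047408 (2017).
\bibitem{Touboul} J. Touboul and A. Destexhe, Phys. Rev. E {\bf 95}, 012413 (2017).
\bibitem{MPC} M. O. Magnasco, O. Piro and G. A. Cecchi, {\em Dynamical and statistical criticality in a model of neural tissue}, arXiv:0808.3996; see also Phys. Rev. Lett. {\bf 102}, 258102 (2009).
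\bibitem{Susman} L. Susman, N. Brenner and O. Barak, Nat. Commun. {\bf 10}, 4441 (2019).
\bibitem{Lipshutz} D. Lipshutz and R. J. Lipshutz, arXiv:2601.13170.
\bibitem{Hoover} W. G. Hoover, Phys. Rev. A {\bf 31}, 1695 (1985).
\bibitem{Jones} A. Jones and B. Leimkuhler, J. Chem. Phys. {\bf 135}, 084125 (2011).
\bibitem{Ding} N. Ding, Y. Fang, R. Babbush, C. Chen, R. D. Skeel and H. Neven, Adv. Neural Inf. Process. Syst. {\bf 27} (2014).
\bibitem{Herzog} D. P. Herzog, Commun. Math. Sci. {\bf 16}, 2231 (2018).
\bibitem{LSS} B. Leimkuhler, M. Sachs and G. Stoltz, SIAM J. Appl. Math. {\bf 80}, 1197 (2020).
\bibitem{Nair} G. N. Nair and R. J. Evans, SIAM J. Control Optim. {\bf 43}, 413 (2004).
\bibitem{Braslavsky} J. H. Braslavsky, R. H. Middleton and J. S. Freudenberg, IEEE Trans. Autom. Control {\bf 52}, 1391 (2007).
\bibitem{Wu} L. Wu, Ann. Inst. H. Poincar\'e Probab. Statist. {\bf 36}, 435 (2000).
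\bibitem{Gross} L. Gross, Amer. J. Math. {\bf 97}, 1061 (1975).
\bibitem{GPV} M. Z. Guo, G. C. Papanicolaou and S. R. S. Varadhan, Commun. Math. Phys. {\bf 118}, 31 (1988).
\bibitem{Hormander} L. H\"ormander, Acta Math. {\bf 119}, 147 (1967).
\bibitem{Talagrand} M. Talagrand, Geom. Funct. Anal. {\bf 6}, 587 (1996).
\end{thebibliography}

\end{document}
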